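# A Sharp Threshold for Conic Decomposition Without Scaling in Dyadic Periodic Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

The conic decomposition algorithm of Barzilai and Ben-Tal treats the generators of a cone periodically, one generator for each period $2^n$, and rescales the approximation after each of these steps. We determine how many generators can share each period when the scaling is omitted. Let $N_n$ be nondecreasing, with $N_{n+1}\le\frac32N_n$ for large $n$, and require at least $N_n$ generators of period $2^n$ for all large $n$. If $\sum 1/N_n<\infty$, every such order fails on some cone, even for a vector that is itself a generator. If $\sum 1/N_n=\infty$, an explicit order of this kind converges in norm for every cone and every vector.

**Key Words:** Conic decomposition, Dykstra's algorithm, Periodic order, Norm convergence, Lower bound.

## 1. Introduction

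Let $C$ be a closed convex cone in a real Hilbert space $H$, with polar $C^*=\{y:(y,z)\le0\ \ \forall z\in C\}$. By Moreau's theorem [10], every $b\in H$ splits in exactly one way as

$$b=z^*+y^*,\qquad z^*\in C,\quad y^*\in C^*,\quad (z^*,y^*)=0,\tag{1.1}$$

and $z^*$ is the point of $C$ nearest to $b$.

When $C$ is generated by unit vectors $a_1,a_2,\dots$, Barzilai and Ben-Tal [1] obtain $z^*$ as the limit of partial sums $z_k$ of a Fourier-type series. Their algorithm alternates two kinds of steps. A *generator step* optimizes the coefficient of one $a_i$, and a *scaling step* replaces $z_k$ by its best multiple. Counting generator steps only, $a_i$ is treated with period $2^i$, so only about $\log_2k$ generators are reached in $k$ steps. They observe [1, Remark 4.2(b)] that any order will do in which each generator returns with bounded gaps.

The scaling step changes all the coefficients at once. It supplies the relation $(b-z_k,z_k)=0$ on which their convergence proof rests. The purpose of this paper is to find how far the order can be accelerated without it.

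An *order* is a map $\sigma:\mathbb N\to\mathbb N$, where $\sigma(k)$ is the index treated at step $k$. It is *periodic* if each $\sigma^{-1}(i)$ consists of the positive integers in one residue class, whose modulus $w_i$ is the *period* of $i$. The *unscaled algorithm* performs the generator steps only.

**Theorem 1.1.** *Let $N_1\le N_2\le\cdots$ be positive integers with $N_{n+1}\le\frac32N_n$ for large $n$. Call a periodic order admissible if, for every large $n$, at least $N_n$ indices have period $2^n$. The unscaled algorithm has the following properties.*

*(a) If $\sum1/N_n<\infty$, then for every admissible order and every $\varepsilon>0$ there are unit generators in $\ell_2$, one of which is $b$, such that $\|z_k-z^*\|\ge1-\varepsilon$ for all $k$.*

*(b) If $\sum1/N_n=\infty$, there is an admissible order for which $z_k\to z^*$ for all generators and all $b$.*

*(c) Suppose that $N_n\ge n$ for large $n$, and put $S_L=\sum_{n\le L}1/N_n$. Every admissible order has an instance, with $b$ a generator, in which*

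$$\|z_{2^L}-z^*\|\ge e^{-c_1S_L}\qquad\text{for all large }L.$$

*Some admissible order satisfies*

$$\|z_{2^L}-z^*\|=O(e^{-c_2S_L})$$

*whenever $b$ is a finite non-negative combination of generators. Here $c_1,c_2>0$ are absolute constants.*

Thus about $n\log n$ generators may have period $2^n$, but $n(\log n)^{1+\varepsilon}$ may not, however their residue classes are placed. With $N_n=n$, at least a constant times $(\log k)^2$ generators are reached in $k$ steps, and the best possible rate in (c) lies between two negative powers of $\log k$.

The unscaled algorithm is Hildreth's method [6], and its version for general cones is Dykstra's [3]. Boyle and Dykstra [2] proved norm convergence for finitely many sets in cyclic order. Hundal and Deutsch [7] extended the method to infinitely many sets and to non-cyclic orders. For finitely many subspaces, Sakai [13] proved convergence under bounded gaps and asked about countably many; Eskandari and Moslehian [4, 5] study that question. We know of no earlier sharp condition on the periods.

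Several ideas below are borrowed. The last step of the convergence proof follows [1], and the search for a subsequence on which $b-z_k$ and $z_k$ are nearly orthogonal goes back to [2]. Estimating half a time derivative by a Hilbert transform is a device from parabolic equations [8]. Turning a vector by many small projections is classical, and it underlies the counterexamples in [9, 11]. The main new estimate is Lemma 3.4. For well-spaced orders its constant is governed by the number of generators of comparable period, rather than by the total number in use.

Sections 2–4 give a convergence criterion for arbitrary periodic orders. Section 5 constructs the orders for the positive statements, and Section 6 proves the lower bounds.

## 2. The Unscaled Algorithm

We allow arbitrary closed convex cones $C_1,C_2,\dots$ in place of the rays through the $a_i$. Let $P_i$ be the nearest point map onto $C_i$, and let $C$ be the closure of the set of finite sums of elements of the $C_i$.

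**The algorithm.** Start with $u_i^0=0$ for all $i$, $z_0=0$ and $y_0=b$. At step $k\ge1$, with $i=\sigma(k)$, put

$$u_i^k=P_i(u_i^{k-1}+y_{k-1}),\quad u_j^k=u_j^{k-1}\ \ (j\ne i),\quad z_k=\sum_ju_j^k,\quad y_k=b-z_k.\tag{2.1}$$

Moreau's theorem for $C_i$ gives

$$y_k\in C_i^*,\qquad (y_k,u_i^k)=0.\tag{2.2}$$

Write $v_k=y_{k-1}-y_k=u_i^k-u_i^{k-1}$ and $\varepsilon_k=-(y_k,u_i^{k-1})\ge0$. Then

$$\delta_k:=\|y_{k-1}\|^2-\|y_k\|^2=\|v_k\|^2+2\varepsilon_k,\qquad \sum_k\delta_k\le\|b\|^2.\tag{2.3}$$

From now on $\sigma$ is periodic. Put $w(k)=w_{\sigma(k)}$ and $w(0)=\infty$. The *crowding* of $\sigma$ is the nondecreasing sequence

$$M_n=\max_{0\le k<m<2^{n+1}}\frac{\min\{w(k),w(m)\}}{m-k}\ \ge1.\tag{2.4}$$

### 2.1 Remarks

(a) If $C_i$ is the ray through $a_i$ and $u_i^{k-1}=x_ia_i$, then $v_k=\max\{(y_{k-1},a_i),-x_i\}\,a_i$. This is the generator step of [1]. If $C_i$ is the line through $a_i$, then $v_k=(y_{k-1},a_i)a_i$, as in [1, Section 5].

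(b) The order used in [1] has $M_n=2$.

## 3. Properties of the Unscaled Algorithm

We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$. Throughout this section $n\ge1$ is fixed, and

$$T=2^n,\quad I=\{T,\dots,2T-1\},\quad M=M_n,\quad K=K_n=M_n+n,\quad E=E_n=\sum_{k\in I}\delta_k.$$

By (2.4), $w(k)\le Mk$ for $0<k<2T$. Also, for every $\omega>0$,

$$\text{distinct steps }k<2T\text{ with }w(k)>\omega\text{ are more than }\omega/M\text{ apart.}\tag{3.1}$$

Call $i$ *fast* if $w_i\le T$. For fast $i$ and $t\in I$, let $\tau_i(t)$ be the last occurrence of $i$ in $[T,t]$. If there is none, let it be the first occurrence of $i$ in $I$. In both cases $|t-\tau_i(t)|<w_i$. Put

$$g_i^t=y_{\tau_i(t)},\qquad r_i^t=y_t-g_i^t.$$

By (2.2),

$$g_i^t\in C_i^*,\qquad (g_i^t,u_i^t)=\begin{cases}0,&\tau_i(t)\le t,\\-\varepsilon_{\tau_i(t)},&\tau_i(t)>t.\end{cases}\tag{3.2}$$

We shall bound each of the following two quantities in terms of the other:

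$$R^2=\sum_{i\text{ fast}}\frac1{w_i}\sum_{t\in I}\|r_i^t\|^2,\qquad X=\sum_{s,t\in I,\ s<t}\frac{\|y_s-y_t\|^2}{(t-s)^2}.$$

**Lemma 3.1.** $R^2\lesssim KX$.

*Proof.* For $k\in I$ and $0<\rho\le T$, let $B(k,\rho)=\{t\in I:|t-k|<\rho\}$. This set has at least $\rho$ elements. Let $\bar y(k,\rho)$ be the mean of $y_t$ over it, and put $\rho_k=w(k)/M$. In this proof $k$ ranges over the elements of $I$ with $w(k)\le T$. Grouping the terms of $R^2$ by $k=\tau_i(t)$ gives

$$R^2\le\sum_k\frac1{w(k)}\sum_{t\in B(k,w(k))}\|y_t-y_k\|^2\lesssim\Sigma_1+\Sigma_2,$$

where

$$\Sigma_1=\sum_k\frac1{w(k)}\sum_{t\in B(k,w(k))}\|y_t-\bar y(k,\rho_k)\|^2,\qquad \Sigma_2=\sum_k\|\bar y(k,\rho_k)-y_k\|^2.$$

By (3.1), for any $s$ and any $\rho>0$,

$$\text{at most four }k\text{ satisfy }|k-s|<2\rho\text{ and }w(k)>M\rho.\tag{3.3}$$

By convexity,

$$\Sigma_1\le\sum_k\frac M{w(k)^2}\sum_{s\in B(k,\rho_k)}\ \sum_{t\in B(k,w(k))}\|y_s-y_t\|^2.$$

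A given pair $s\ne t$ occurs only for $w(k)>|s-t|/2$. By (3.3) with $\rho=\omega/M$, it occurs for at most four $k$ with $\omega<w(k)\le2\omega$. Summing over $\omega=2^{j-1}|s-t|$, $j\ge0$, shows that its total coefficient is $\lesssim M/(s-t)^2$. Hence $\Sigma_1\lesssim MX$.

Next put $\rho_{kj}=2^{-j}\rho_k$. Since $\rho_{kn}\le1$, we have $\bar y(k,\rho_{kn})=y_k$. Telescoping, the Cauchy–Schwarz inequality and convexity give

$$\Sigma_2\le n\sum_k\sum_{j=0}^{n-1}\frac2{\rho_{kj}^2}\sum_{s,t\in B(k,\rho_{kj})}\|y_s-y_t\|^2.$$

A given pair $s\ne t$ occurs only for $\rho_{kj}>|s-t|/2$. If it occurs with $\rho<\rho_{kj}\le2\rho$, then $k$ satisfies the conditions in (3.3), and $k$ determines $j$. Its total coefficient is therefore $\lesssim n/(s-t)^2$. Hence $\Sigma_2\lesssim nX$. □

For the reverse estimate, we split $y_s-y_t$ according to whether the period of a step exceeds $t-s$. The next two lemmas treat the two parts.

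**Lemma 3.2.** *Let $S\subset\{1,\dots,2T-1\}$ have diameter at most $2h$, and suppose that $h<w(k)\le2Mh$ on $S$. Then*

$$\Big(\sum_{k\in S}\|v_k\|\Big)^2\lesssim M\sum_{k\in S}\sqrt{h/w(k)}\;\delta_k.$$

*Proof.* Let $1\le2^j<2M$. By (3.1), at most $1+2M2^{-j}\le4M2^{-j}$ elements of $S$ have $2^jh<w(k)\le2^{j+1}h$. Thus $\sum_S\sqrt{w(k)/h}\lesssim M$. Now apply the Cauchy–Schwarz inequality and $\|v_k\|^2\le\delta_k$. □

**Lemma 3.3.** *Let $u^t\in H$ for $t\in I$, and suppose that the differences $f_k=u^k-u^{k-1}$, $T<k<2T$, vanish outside one residue class modulo $w$. Put*

$$q^t=\sum_{s\in I,\ |s-t|\ge w}\frac{u^s-u^t}{(s-t)^2}.$$

*Then $\sum_{t\in I}\|q^t\|^2\lesssim w^{-1}\sum_k\|f_k\|^2$.*

*Proof.* By taking orthonormal coordinates we may assume that $u$ is scalar. Extend $u$ to $\mathbb Z$ by its end values, and extend $f$ by zero. For $L\ge w$, the sequence

$$q_L^t=\sum_{h=w}^L\frac{u^{t+h}+u^{t-h}-2u^t}{h^2}$$

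is the convolution of $f$ with a finitely supported kernel. For $0<|\theta|\le\pi$, the Fourier transform of this kernel has modulus

$$\frac1{2|\sin(\theta/2)|}\sum_{h=w}^L\frac{2-2\cos h\theta}{h^2}\lesssim\frac1{|\theta|}\sum_{h\ge w}\min\{\theta^2,h^{-2}\}\lesssim\frac1{1+w|\theta|}.$$

The function $|\hat f|^2$ has period $2\pi/w$, and its integral over one period is $(2\pi/w)\sum f_k^2$. Summing over periods, Parseval's identity gives $\sum_t|q_L^t|^2\lesssim w^{-1}\sum f_k^2$. The same bound holds for the pointwise limit $q_\infty$.

For $t\in I$, the difference $q_\infty^t-q^t$ consists of the terms with $s\notin I$. Those with $s\ge2T$ have total modulus at most

$$\frac2{\max\{w,2T-t\}}\sum_{t<k<2T}|f_k|.$$

If $(t,2T)$ contains $j\ge1$ members of the residue class, then $\max\{w,2T-t\}\ge jw/2$. The last expression is then at most $4\mu_j/w$, where $\mu_j$ is the mean of $|f_k|$ over these $j$ members. Each $j$ arises from at most $w$ values of $t$, and Hardy's inequality gives $\sum\mu_j^2\le4\sum f_k^2$. So these terms also satisfy the required bound. The terms with $s<T$ are symmetric. □

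**Lemma 3.4.** $R\lesssim K\sqrt E$.

*Proof.* Let $s<t$ belong to $I$, and put $h=t-s$. Then

$$y_s-y_t=\sum_{w_i\le h}(u_i^t-u_i^s)+J,\qquad J=\sum_{s<k\le t,\ w(k)>h}v_k.\tag{3.4}$$

An index $i$ with $w_i\le h$ occurs in $(s,t]$. Hence (3.2) gives $(g_i^t,u_i^t)=0$ and

$$(u_i^t-u_i^s,\ g_i^s-g_i^t)\le-(u_i^s,g_i^s)\le\sum_{s<k\le t,\ \sigma(k)=i}\varepsilon_k.$$

Take the inner product of (3.4) with $y_s-y_t$. In the $i$-th term substitute $y_s-y_t=(r_i^s-r_i^t)+(g_i^s-g_i^t)$. Since $2(J,y_s-y_t)\le\|J\|^2+\|y_s-y_t\|^2$ and $2\varepsilon_k\le\delta_k$, we obtain

$$\|y_s-y_t\|^2\le2\sum_{w_i\le h}(u_i^t-u_i^s,\ r_i^s-r_i^t)+\|J\|^2+\sum_{s<k\le t}\delta_k.\tag{3.5}$$

We divide (3.5) by $h^2$ and sum over all pairs $s<t$.

The first term on the right sums to $2\sum_{i\text{ fast}}\sum_{t\in I}(q_i^t,r_i^t)$, where $q_i$ is formed from $u_i$ and $w_i$ as in Lemma 3.3. By that lemma and the Cauchy–Schwarz inequality, this is $\lesssim R\sqrt E$.

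By (3.1), at most one step in $J$ has $w(k)>2Mh$. Applying Lemma 3.2 to the others gives

$$\|J\|^2\lesssim\sum_{s<k\le t}\delta_k+M\sum_{s<k\le t,\ w(k)>h}\sqrt{h/w(k)}\;\delta_k.$$

A given $k$ lies in $(s,t]$ for at most $h$ pairs at distance $h$. So the last two terms of (3.5) contribute at most a constant times

$$\sum_{k\in I}\delta_k\Big(\sum_{h<T}\frac1h+M\sum_{h<w(k)}\frac1{\sqrt{h\,w(k)}}\Big)\lesssim KE.$$

Thus $X\lesssim R\sqrt E+KE$. Lemma 3.1 now gives $R^2\lesssim R\,K\sqrt E+K^2E$, and the assertion follows. □

The last lemma takes the place of the scaling step. Put

$$\lambda_k=k+w(k),\qquad \psi(x)=\min\{x,1/x\}^{1/2},\qquad \eta_n=E_n+\sum_{k\ge1}\psi(\lambda_k/2^n)\,\delta_k.$$

Summing geometric series gives

$$\sum_{j\ge0}\psi(x/2^j)\lesssim\min\{1,x\}^{1/2}.\tag{3.6}$$

Hence $\sum_n\eta_n<\infty$, by (2.3).

**Lemma 3.5.** *There is $t\in I$ such that*

$$\sum_{i\text{ fast}}\frac{\|r_i^t\|^2}{w_i}\lesssim\frac{K^2E}T\qquad\text{and}\qquad -(y_t,z_t)\lesssim K\eta_n+\|y_t\|\sqrt{K\eta_n}.\tag{3.7}$$

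*Proof.* By Lemma 3.4, some $t\in I$ satisfies the first inequality. Fix such a $t$.

Let $i$ be fast, and let $k_1<\dots<k_p$ be its occurrences up to time $t$. Then $jw_i\le\lambda_{k_j}<3T$. Since $\sum_{j\le p}j^{-1/2}\le2\sqrt p$,

$$w_i\|u_i^t\|^2\le2w_i\sqrt p\sum_j\sqrt j\;\delta_{k_j}\le2\sqrt{3T}\sum_j\sqrt{\lambda_{k_j}}\;\delta_{k_j}\lesssim T\sum_j\psi(\lambda_{k_j}/T)\,\delta_{k_j}.$$

Thus $\sum_{i\text{ fast}}w_i\|u_i^t\|^2\lesssim T\eta_n$. By (3.2) and the Cauchy–Schwarz inequality,

$$-\sum_{i\text{ fast}}(y_t,u_i^t)\le\sum_{i\text{ fast}}\|r_i^t\|\,\|u_i^t\|+E\lesssim K\eta_n.$$

The rest of $z_t$ is the sum of $v_k$ over $S=\{1\le k\le t:w(k)>T\}$. On $S$ we have $w(k)\le Mk<2MT$ and $T<\lambda_k<3w(k)$. By Lemma 3.2 with $h=T$, this sum has norm $\lesssim\sqrt{M\eta_n}$. □

## 4. Convergence of the Unscaled Algorithm

**4.1 Convergence Theorem.** *Let $\sigma$ be a periodic order with crowding $M_n$, and let the $C_i$ be arbitrary closed convex cones.*

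*(a) If $\sum1/M_n=\infty$, then $z_k\to z^*$ and $y_k\to y^*$ for every $b\in H$.*

*(b) If $b\in C_1+\dots+C_m$ for some $m$, then*

$$\|z_{2^L}-z^*\|=O\Big(\exp\Big(-c\sum_{n=1}^L\frac1{M_n+n}\Big)\Big),$$

*where $c>0$ is absolute and the implied constant is independent of $L$.*

*Proof.* (a) First, $\sum1/K_n=\infty$. This is clear if $M_n>n$ for all large $n$. Otherwise $M_n\le n$ for infinitely many $n$, and for each of these $\sum_{n/2<j\le n}1/K_j\ge1/4$.

Since $\sum\eta_n<\infty$, it follows that $\liminf K_n\eta_n=0$. Lemma 3.5 therefore gives

$$\liminf_{t\to\infty}\,[-(y_t,z_t)]\le0.\tag{4.1}$$

Fix $i$. As $v_k\to0$ and $i$ has bounded gaps, (2.2) shows that the distance from $y_t$ to $C_i^*$ tends to zero. So $\limsup(y_t,z)\le0$ for every $z\in C_i$. Since $y_t$ is bounded, the same holds for every $z\in C$, and in particular for $z^*$.

From (1.1) and $z_t\in C$ we have, as in [1],

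$$\|y_t-y^*\|^2\le(y_t,z^*)-(y_t,z_t),\qquad \|y_t-y^*\|^2\le\|y_t\|^2-\|y^*\|^2.$$

By (4.1) and the first inequality, a subsequence of $y_t$ converges to $y^*$. The monotone sequence $\|y_t\|$ must then tend to $\|y^*\|$, and the second inequality gives $y_t\to y^*$.

(b) Here $z^*=b=\sum_{i\le m}b_i$ with $b_i\in C_i$. Put

$$\beta^2=\sum_{i\le m}w_i\|b_i\|^2,\qquad \eta_n'=\eta_n+\beta^22^{-n}.$$

Let $n$ be so large that $1,\dots,m$ are fast, and take $t$ from Lemma 3.5. By (3.2) and (3.7),

$$(y_t,b)\le\sum_{i\le m}\|r_i^t\|\,\|b_i\|\lesssim\beta K_n\sqrt{E_n/T}\le K_n\eta_n'.$$

Now $\|y_t\|^2=(y_t,b)-(y_t,z_t)$, so (3.7) yields $\|y_t\|^2\lesssim K_n\eta_n'$. Hence

$$\|y_{T-1}\|^2\le\|y_t\|^2+E_n\lesssim K_n\eta_n'.\tag{4.2}$$

Define $\Phi_n=\|y_{2^n-1}\|^2+\sum_{j\ge n}(\eta_j'-E_j)$, so that $\Phi_n-\Phi_{n+1}=\eta_n'$. By (3.6),

$$\Phi_n\lesssim\|y_{T-1}\|^2+\beta^22^{-n}+\sum_k\min\{1,\lambda_k/T\}^{1/2}\delta_k.$$

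The terms with $k\ge T$ add up to at most $\|y_{T-1}\|^2$. For $k<T$ we have $\lambda_k\le2MT$, and so $\min\{1,\lambda_k/T\}^{1/2}\le\sqrt{2M}\,\psi(\lambda_k/T)$. Together with (4.2), this gives

$$\Phi_n\lesssim K_n\eta_n'=K_n(\Phi_n-\Phi_{n+1}).$$

Thus $\Phi_{n+1}\le e^{-2c/K_n}\Phi_n$ for all large $n$, with an absolute $c>0$. Finally, $\|z_{2^L}-z^*\|^2=\|y_{2^L}\|^2\le\Phi_L$. □

## 5. The Dyadic Case

We now construct admissible orders with small crowding.

**Proposition 5.1.** *Let $N_n$ be as in Theorem 1.1. There is an admissible order, all of whose periods are powers of two, and a constant $A$, such that $M_L\le\max\{A,12N_{3L}\}$ for all large $L$.*

*Proof.* For $k=\sum d_j2^j$ in binary notation, let $\xi(k)=\sum d_j2^{-j-1}$. This is van der Corput's sequence. For $0\le p<2^n$, the condition $\xi(k)\in[p2^{-n},(p+1)2^{-n})$ defines a residue class modulo $2^n$.

Put $\alpha_n=3N_n2^{-n}$. Choose $n_0$ such that $\alpha_{n_0}<1$ and $N_{n+1}\le\frac32N_n$ for $n\ge n_0$. Then $\alpha_{n+1}\le\frac34\alpha_n$ for these $n$. Cut $[\alpha_{n_0},1)$ into half-open intervals of length $2^{-n_0}$. For $n>n_0$, cut $[\alpha_n,\alpha_{n-1})$ into half-open intervals of length $2^{-n}$; their number is $6N_{n-1}-3N_n\ge N_n$.

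These intervals partition $(0,1)$. Number them from right to left, and let $\sigma(k)$ be the number of the interval containing $\xi(k)$. This order is admissible.

Let $0\le k<m<2^{L+1}$ and $\min\{w(k),w(m)\}=2^n$. If $n=n_0$, the ratio in (2.4) is at most $A=2^{n_0}$. If $n>n_0$, then $\xi(k),\xi(m)<\alpha_{n-1}$. Let $2^j$ be the largest power of two dividing both $k$ and $m$. One of the two has digit $d_j=1$, so $2^{-j-1}<\alpha_{n-1}$. Hence

$$2^{L+1}>m-k\ge2^j>\frac1{2\alpha_{n-1}}=\frac{2^n}{12N_{n-1}}.$$

The ratio in (2.4) is therefore below $12N_n$. The same chain gives $2^{L+2}>(4/3)^{n-1-n_0}$. Since $(4/3)^3>2$, this forces $n\le3L$ when $L$ is large. □

By monotonicity,

$$\sum_{n\le L}\frac1{N_{3n}}\ge\frac13S_L-O(1).$$

So Theorem 4.1(a) proves Theorem 1.1(b). If $N_n\ge n$ for large $n$, then $M_n+n\le13N_{3n}$ for large $n$, and Theorem 4.1(b) proves the upper bound in Theorem 1.1(c).

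## 6. An Example

The lower bound needs no regularity of $N_n$ and no information about the residue classes.

**Theorem 6.1.** *Suppose that in a periodic order at least $N_n\ge48$ indices have period $2^n$, for every $n\ge n_0$. Then there are unit vectors $a_i\in\ell_2$, one of which is $b$, such that*

$$\|z_k-z^*\|\ge\exp\Big(-864\sum_{n=n_0}^L\frac1{N_n}\Big)\qquad(L\ge n_0,\ \ k\le2^L).\tag{6.1}$$

*This holds both when the $C_i$ are the rays and when they are the lines through the $a_i$.*

*Proof.* We cut the time axis into windows, and turn the residual through a right angle in each window.

*Step 1: The windows.* Put $m_n=\lfloor N_n/24\rfloor\ge2$ and $q_n=6m_n$. Fix a set $A_n$ of $4q_n$ indices of period $2^n$. Call $k$ an *$n$-step* if $\sigma(k)\in A_n$. Any $2^n$ consecutive times contain exactly $4q_n$ $n$-steps, and any $4q_n$ consecutive $n$-steps have distinct indices.

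The windows are grouped into phases $n=n_0,n_0+1,\dots$. The first window of phase $n$ will contain exactly $q_n$ $n$-steps and end at one of them. For $n=n_0$, take the initial interval with this property.

Suppose that the first window $V_0$ of phase $n$ is given. Let $V_1,\dots,V_6$ be the consecutive intervals following it, each containing $2q_n$ $n$-steps and ending at one of them. Any two adjacent intervals among these six have total length $2^n$. So $V_3\cup\dots\cup V_6$ contains $4q_{n+1}$ $(n+1)$-steps, and some $V_p$ with $3\le p\le6$ contains at least $q_{n+1}$ of them.

Let phase $n$ consist of $V_0,\dots,V_{p-1}$. Let the first window of phase $n+1$ be the initial part of $V_p$ ending at its $q_{n+1}$-th $(n+1)$-step.

This partitions $\mathbb N$ into consecutive windows $W_1,W_2,\dots$. Phase $n$ has at most six windows and lasts more than $2^n$ steps. We claim:

$$\text{if }W\text{ is in phase }n\text{ and }W'\text{ is adjacent to }W,\text{ no index of }A_n\text{ occurs twice in }W\cup W'.\tag{6.2}$$

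If $W'$ is in phase $n$ or $n+1$, the union contains at most $4q_n$ $n$-steps, and they are consecutive. If $W'$ is in phase $n-1$, the union has length at most $2^{n-1}$. This proves (6.2).

Each window $W_j$ of phase $n$ contains at least $6m_n$ distinct indices of $A_n$. We can therefore choose successively a set $G_j$ of $m_n$ of them, so that all the $G_j$ are disjoint. By (6.2), each index of $G_j$ occurs exactly once in $W_j$ and does not occur in the adjacent windows.

*Step 2: The generators.* Let $e_0,e_1,\dots$ be orthonormal, and put $b=e_1$. List $G_j$ in order of occurrence in $W_j$, and let $m=|G_j|$ and $\theta=\pi/(2m)$. Give the $l$-th index of $G_j$ the generator

$$\sin(l\theta)\,e_j-\cos(l\theta)\,e_{j+1},\qquad l=1,\dots,m.$$

Give all remaining indices the generator $e_0$. The last generator of $G_1$ is $b$. Thus $z^*=b$ and $\|z_k-z^*\|=\|y_k\|$.

*Step 3: The trajectory.* Suppose that the residual enters $W_j$ as a positive multiple of $e_j$, as it does for $j=1$. The indices of $G_{j-1}$ and $G_{j+1}$ do not occur in $W_j$. Every other generator whose index is outside $G_j$ is orthogonal to $e_j$ and $e_{j+1}$. By Remark 2.1(a), its steps change nothing while the residual stays in the plane of these two vectors.

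Put $\gamma_l=\cos(l\theta)e_j+\sin(l\theta)e_{j+1}$. The $l$-th generator of $G_j$ is orthogonal to $\gamma_l$ and has inner product $\sin\theta>0$ with $\gamma_{l-1}$. For rays and lines alike, its step sends $\rho\gamma_{l-1}$, with $\rho>0$, to $\rho\cos\theta\,\gamma_l$.

The residual therefore leaves $W_j$ as a positive multiple of $e_{j+1}$, which continues the induction. Since $\theta\le\pi/4$, its norm has been multiplied by

$$\cos^m\theta\ge e^{-m\theta^2}\ge e^{-3/m}.$$

Phase $n$ thus multiplies the norm by at least $e^{-18/m_n}\ge e^{-864/N_n}$. A time $k\le2^L$ belongs to a phase $n\le L$, and (6.1) follows. □

If $\sum1/N_n<\infty$, taking $n_0$ large in (6.1) proves Theorem 1.1(a). The lower bound in Theorem 1.1(c) also follows, with $c_1=864$. The proof of Theorem 1.1 is complete.

### 6.2 Remarks

(a) Restoring the scaling step removes the obstruction. In the example $b$ is a unit generator, and after each scaling the residual $y$ satisfies $(y,b)=\|y\|^2$. Each step along $b$ then lowers $\|y\|^2$ by $\|y\|^4$, so the error is $O(k^{-1/2})$. Petrova [12] uses the same recursion for a rescaled greedy algorithm. The scaling step is therefore indispensable in [1, Remark 4.2(b)], even for subspaces and exactly periodic orders.

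(b) The series condition of Theorem 4.1(a) is sharp in the following sense. Crowding $O(n\log n)$ guarantees convergence, while Proposition 5.1 and Theorem 6.1 give a failing order with crowding $O(n(\log n)^{1+\varepsilon})$ for every $\varepsilon>0$. We do not claim that every individual order with $\sum1/M_n<\infty$ fails, or that every admissible order converges when $\sum1/N_n=\infty$.
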